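# EXACT AND APPROXIMATE TRIMMING TRANSFORMS OF MULTIVARIATE DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

A trimming transform of a distribution on $\mathbb R^d$ with finite mean is a second distribution whose quantile regions at the levels $1-\alpha/2$ are the zonoid regions of the first at the levels $\alpha$. Koshevoy and Mosler (1997) asserted that every compactly supported distribution has one. This is shown to be false for $d\ge2$, and the existence problem is solved for $d\ge3$: a distribution not carried by a hyperplane has a transform if and only if $d=3$ and it is an affine image of the uniform distribution on a sphere. In the plane, necessary conditions are obtained. If the levels are restricted to $\alpha\le a<1$, every distribution with finite mean has a transform up to a dilation of the regions about the mean. For fixed $a$, the best dilation factor valid for all distributions is $d^{a/2+o(1)}$. For centrally symmetric distributions it is of order $\log d$.

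*AMS 2020 subject classifications.* Primary 62H05; secondary 52A40, 60E07.

*Key words and phrases.* Zonoid regions, Tukey depth, floating body, spherical Radon transform, stable laws.

## 1. Introduction.

A multivariate distribution can be trimmed by quantiles or by tail averages. The first method leads to the depth of Tukey, whose regions are known in geometry as floating bodies; see Nagy, Schütt and Werner (2019). The second leads to the zonoid regions of Koshevoy and Mosler (1997). We ask how far the second method can be reduced to the first by changing the distribution.

Let $\mathscr M^d$ be the set of distributions $\mu$ on $\mathbb R^d$ with finite mean $E(\mu)$. The zonoid regions of $\mu$ are
$$D_\alpha(\mu)=\Big\{\int xg(x)\,d\mu(x):\ 0\le g\le\frac1\alpha,\ \int g\,d\mu=1\Big\},\qquad 0<\alpha\le1.$$
The closure $D_0(\mu)$ of their union is the closed convex hull of the support. For any distribution $\nu$, we write its quantile region of level $1-\alpha/2$ as
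$$T_\alpha(\nu)=\bigcap\{H:\ H\text{ a closed halfspace},\ \nu(H)\ge1-\alpha/2\},\qquad 0\le\alpha\le1.$$

DEFINITION 1.1. A distribution $\nu$ is a *trimming transform* of $\mu\in\mathscr M^d$ if $T_\alpha(\nu)=D_\alpha(\mu)$ for all $\alpha\in[0,1]$.

Koshevoy and Mosler (1997) construct such a transform for $d=1$. Their Theorem 8.1 states that, in every dimension, each compactly supported $\mu$ has one, so that the zonoid depth is twice a Tukey depth. The resulting map would be injective, since the zonoid regions determine $\mu$ (their Theorem 5.6). The proof inverts a Radon transform, which requires certain moments to be polynomials in the direction. This is checked with an auxiliary distribution that itself depends on the direction, and the conclusion does not follow.

Later work compares the two kinds of regions of one and the same distribution. For a log-concave density on a convex body, Huang, Slomka and Werner (2019) prove that
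$$T_{2(1-1/e)\alpha}(\mu)\subset D_\alpha(\mu)\subset T_{2\alpha/e}(\mu).$$
Molchanov and Turin (2021) study such relations by means of sublinear expectations. We know of no earlier correction of Theorem 8.1, and of no substitute for it that covers all distributions.

In this paper we determine the range of validity of the theorem for $d\ge3$, and we prove a replacement that needs no condition on the support. Call $\mu$ *full* if it is not carried by a hyperplane. Other distributions can be treated within their affine hull. A full distribution in dimension $d\ge3$ has a trimming transform exactly when $d=3$ and it is an affine image of the uniform distribution on the sphere (Theorem 4.2). In the plane transforms do occur, but never for a full empirical distribution, a bounded density or a full distribution with unbounded support (Theorem 5.1). We do not obtain a complete description in the plane.

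These facts suggest the following relaxation.

DEFINITION 1.2. For $0<a<1$, let $C_d(a)$ be the infimum of all $C\ge1$ such that every $\mu\in\mathscr M^d$ admits a distribution $\nu$ with
$$D_\alpha(\mu)\subset T_\alpha(\nu)\subset E(\mu)+C\,\big(D_\alpha(\mu)-E(\mu)\big),\qquad 0\le\alpha\le a.\tag{1.1}$$
Let $C_d^{\rm sym}(a)$ be the same infimum for centrally symmetric $\mu$.

For fixed $a$, we show that $C_d(a)=d^{a/2+o(1)}$ and that $C_d^{\rm sym}(a)$ is of order $\log d$ (Theorem 6.1). In particular, the regions with $\alpha\le\frac12$, which already determine $\mu$, are reproduced within a factor $d^{1/4+o(1)}$, and this exponent cannot be lowered. We do not claim that the approximate transform is injective or, for asymmetric $\mu$, that it has a median at $E(\mu)$.

Section 2 derives a bound on the mass that a transform can place near hyperplanes through the mean. Section 3 proves an inequality for convex bodies in $\mathbb R^3$, and Section 4 combines the two. Section 5 treats the plane. Section 6 contains the lower bounds on the dilation factor and Section 7 the construction.

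Some notation: $|\cdot|$ is the Euclidean norm and $\sigma$ the uniform distribution on $S^{d-1}$. For a function $\varphi$ on the sphere, $R\varphi(u)$ is its average over $S^{d-1}\cap u^\perp$. The random vectors $X$ and $Y$ have distributions $\mu$ and $\nu$, and $X_p=\langle p,X\rangle$, where always $p\ne0$. The quantile function of $X_p$ is $Q_p$, the support function of $D_\alpha(\mu)$ is $h_\alpha$, and $\|p\|=E|X_p|$. All notions are affine equivariant, so we assume $E(\mu)=0$ in the proofs.

## 2. Projections and the median.

In this section $\mu\in\mathscr M^d$ is full and has mean zero. We use the formula
$$h_\alpha(p)=\frac1\alpha\int_{1-\alpha}^1Q_p(s)\,ds$$
[Koshevoy and Mosler (1997), Section 8; Molchanov and Turin (2021), Proposition 5.1]. It shows that $h_\alpha(p)$ is continuous on $0<\alpha\le1$ and increases to $h_0(p)\in(0,\infty]$ as $\alpha\downarrow0$. It also gives
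$$(1-\beta)h_{1-\beta}(p)=\beta h_\beta(-p),\qquad0<\beta<1.\tag{2.1}$$

LEMMA 2.1. *Let $0<\alpha<1$ and $h=h_\alpha(p)$. Then:*

(i) $(1-\alpha)\|p\|/2\le h\le\|p\|/(2\alpha)$.

(ii) $E[X_p;X_p>h]\le\alpha h/(1-\alpha)$.

(iii) $E(X_p-t)_+\ge\alpha(h-t)$ *for all $t$.*

PROOF. The function $g(\beta)=\int_{1-\beta}^1Q_p$ is concave, vanishes at $0$ and $1$, and has maximum $\|p\|/2$. Hence $g(\alpha)\ge(1-\alpha)g(\beta)$ for $\beta\le\alpha$, and $g(\alpha)\ge\alpha g(\beta)$ for $\beta\ge\alpha$. This gives (i). Since $h\ge Q_p(1-\alpha)$, we have $\beta=P(X_p>h)\le\alpha$. The left side of (ii) equals $g(\beta)$, so (ii) follows. Finally, $E(X_p-t)_+\ge\int_{1-\alpha}^1(Q_p-t)$. □

LEMMA 2.2. *Let $0<\alpha<1$.*

(i) *If $D_\alpha(\mu)\subset T_\alpha(\nu)$, then*
$$P(Y_p\ge h_\alpha(p))\ge\alpha/2\quad\text{for all }p.\tag{2.2}$$
*Conversely, strict inequality for all $p$ implies the inclusion.*

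(ii) *If $P(Y_p>Ch_\alpha(p))\le\alpha/2$ for all $p$, then $T_\alpha(\nu)\subset CD_\alpha(\mu)$.*

PROOF. The inclusion in (i) means that $P(Y_p>t)>\alpha/2$ whenever $t<h_\alpha(p)$. Both claims follow from this. In (ii), every supporting halfspace of $CD_\alpha(\mu)$ occurs in the intersection that defines $T_\alpha(\nu)$. □

Let $L$ be the closed convex hull of $D_0(\mu)\cup(-D_0(\mu))$. Its support function is $h_L(p)=\max\{h_0(p),h_0(-p)\}$. Let $c_d$ be the density at zero of one coordinate under $\sigma$. Thus $c_2=1/\pi$ and $c_3=1/2$.

PROPOSITION 2.1. *Let $d\ge2$, and let (2.2) hold for all $\alpha\in(0,1)$. Then:*

(i) $P(Y_p>0)=\frac12$ *and* $P(Y_p=0)=0$ *for all $p$.*

(ii) *The formula*
$$\int\varphi\,dm=2c_d\,E\,\frac{R\varphi(Y/|Y|)}{|Y|},\qquad\varphi\in C(S^{d-1}),$$
*defines a finite measure $m$ that has a $\sigma$-density bounded by $1/h_L$.*

(iii) *The support of $\mu$ is compact.*

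PROOF. For $0<\beta\le\gamma<1$, (2.1) gives $h_{1-\beta}(p)\ge\beta h_\gamma(-p)>0$. Therefore
$$P\big(Y_p\ge\beta h_\gamma(-p)\big)\ge(1-\beta)/2.$$
Letting $\beta\downarrow0$, for both $p$ and $-p$, proves (i). For fixed $\gamma$ and sufficiently small $t>0$, it follows that
$$P(0<Y_p<t)\le\frac{t}{2h_\gamma(-p)}\quad\text{for all }p\in S^{d-1}.\tag{2.3}$$

If $\varphi\ge0$ is continuous and $y\ne0$, then
$$\lim_{t\downarrow0}\frac1t\int\varphi(p)1\{0<\langle p,y\rangle<t\}\,d\sigma(p)=c_d\frac{R\varphi(y/|y|)}{|y|}.$$
By (2.3) and Fatou's lemma, $m$ is finite and has a density bounded by $1/h_\gamma(-p)$. Since $m$ is even, the density is also bounded by $1/h_\gamma(p)$ almost everywhere. Letting $\gamma\downarrow0$ proves (ii).

If the support is unbounded, the symmetric closed convex set $L$ contains a line. Then $h_L=\infty$ almost everywhere, and $m=0$. This is impossible, because $m$ has total mass $2c_dE|Y|^{-1}>0$. □

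For example, let $\mu$ be uniform on the unit ball of $\mathbb R^4$. A transform would have $|Y|\le1$, and (ii) would give $2c_4\le1$. But $c_4=2/\pi$. To pass from the ball to an arbitrary support, we need a geometric inequality.

## 3. An inequality for convex bodies.

Let $L\subset\mathbb R^3$ be an origin symmetric convex body, with support function $h$ and radial function $\rho$. Both are Lipschitz on $S^2$. Integrals and the norm $\|\cdot\|_2$ refer to $\sigma$. We write $\nabla$ for the spherical gradient and $\partial$ for Euclidean derivatives.

We use the position of minimal mean width [Giannopoulos and Milman (2000)]. It removes the harmonics of degree two from $h$. Such a normalization is familiar from local arguments near the ball, as in Fish, Nazarov, Ryabogin and Zvavitch (2011). Here it leads to an estimate for all bodies.

LEMMA 3.1. *After a regular linear transformation of $L$,*
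$$\int u_iu_jh(u)\,d\sigma(u)=\tfrac13\delta_{ij}.\tag{3.1}$$
*Condition (3.1) implies $\frac23\le\rho\le h\le\frac43$.*

PROOF. For a standard normal vector $G$, integration by parts gives $E[G_i\partial_jh(G)]=E[(G_iG_j-\delta_{ij})h(G)]$. Since $E|G|^3=4E|G|$, this reads
$$\int u_i\partial_jh=4\int u_iu_jh-\delta_{ij}\int h.\tag{3.2}$$
Among the images of $L$ under maps of determinant one, some image minimizes $\int h$, because this integral tends to infinity with the norm of the map. At a minimum the first variation vanishes, so the left side of (3.2) is a multiple of $\delta_{ij}$. Rescaling gives (3.1).

Now assume (3.1), so that $\int h=1$, and let $e$ be a unit vector. We have $|\partial_eh|\le h(e)$ and $h(u)\ge\rho(e)|\langle e,u\rangle|$. Moreover, $\langle e,u\rangle$ is uniform on $[-1,1]$. Thus
$$\frac13=\int\langle e,u\rangle\,\partial_eh\le\frac{h(e)}2,\qquad \frac13=\int\langle e,u\rangle^2h\ge\frac{\rho(e)}4.$$
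Hence $L$ lies between the balls of radii $\frac23$ and $\frac43$. □

THEOREM 3.1. *Let $L$ satisfy (3.1). Then $\rho=Rf$ for an even nonnegative $f\in L^2(\sigma)$, and*
$$\int\frac fh\,d\sigma\le1-\frac1{100}\|\nabla h\|_2\|\nabla\rho\|_2.\tag{3.3}$$
*In particular, the integral is less than one unless $L$ is the unit ball.*

PROOF. Put $A=\|\nabla h\|_2\|\nabla\rho\|_2$.

*Step 1.* Let $\rho_l$ be the component of $\rho$ in the spherical harmonics of degree $l$. Only even $l$ occur, and $\|\nabla\rho\|_2^2=\sum l(l+1)\|\rho_l\|_2^2$. By the Funk–Hecke formula [Groemer (1996)], $R$ multiplies the harmonics of even degree $l$ by the Legendre value
$$P_l(0)=(-1)^{l/2}\,\frac{(l-1)!!}{l!!}.$$
Put $t_l=1/P_l(0)-1$. Then $t_0=0$, $t_2=-3$, $t_4=5/3$ and $t_6=-21/5$.

Since $(l+2)/(l+1)\le\sqrt{(l+2)/l}$, induction gives $1/|P_l(0)|\le\sqrt{2l}$ for even $l\ge2$. Hence $|t_l|\le1+\sqrt{2l}$. With the values just listed, this yields
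$$t_l^2\le\tfrac32\,l(l+1)\quad(l\ge2),\qquad|t_l|\le\tfrac1{10}\,l(l+1)\quad(l\ge4).\tag{3.4}$$
Therefore $g=\sum t_l\rho_l$ belongs to $L^2$, has mean zero and satisfies $\|g\|_2\le\sqrt{3/2}\,\|\nabla\rho\|_2$. The function $f=\rho+g$ solves $Rf=\rho$.

Every origin symmetric convex body in $\mathbb R^3$ is an intersection body, that is, its radial function is the transform under $R$ of an even nonnegative measure [Gardner (1994); Gardner, Koldobsky and Schlumprecht (1999)]. As $R$ is injective on even measures, $f\ge0$.

*Step 2.* By (3.1), $h-1$ contains only harmonics of degree at least four. So $\|h-1\|_2\le\|\nabla h\|_2/\sqrt{20}$, and (3.4) gives $|\int g(h-1)|\le A/10$. Write
$$\frac1h-1=-\frac98(h-1)+(h-1)\Big(\frac98-\frac1h\Big).$$
By Lemma 3.1, $|9/8-1/h|\le3/8$. Since $\int g=0$,
$$\int\frac gh\le\Big(\frac9{80}+\frac38\sqrt{\frac3{40}}\Big)A\le0.216\,A.\tag{3.5}$$

*Step 3.* We compute the surface area of $L$, divided by $4\pi$, by Minkowski's formula and in polar coordinates:
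$$\int\Big(h^2-\frac12|\nabla h|^2\Big)=\int\rho\sqrt{\rho^2+|\nabla\rho|^2}.\tag{3.6}$$
Minkowski's formula passes from smooth to general bodies by approximation, since the gradients of the support functions converge boundedly almost everywhere.

For almost every $u$, the body has a unique outer unit normal $v$ at $\rho(u)u$, and
$$k(u):=\sqrt{1+|\nabla\rho|^2/\rho^2}=\frac1{\langle u,v\rangle}=\frac{\rho(u)}{h(v)}\le2.$$
The integrand on the right of (3.6) equals $\rho^2+|\nabla\rho|^2/(1+k)$. It follows that
$$\int(h^2-\rho^2)\ge\frac12\|\nabla h\|_2^2+\frac13\|\nabla\rho\|_2^2\ge\frac{2A}{\sqrt6}.$$
As $h\ge\rho$ and $h(h+\rho)\le32/9$,
$$1-\int\frac\rho h=\int\frac{h^2-\rho^2}{h(h+\rho)}\ge\frac{9A}{16\sqrt6}\ge0.229\,A.$$
Together with (3.5), this proves (3.3). If $A=0$, then $h$ or $\rho$ is constant. So $L$ is a ball, and its radius is $\int h=1$. □

## 4. Exact transforms in three and more dimensions.

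Much less than the equality of all regions already determines $\nu$.

THEOREM 4.1. *Let $d\ge3$, and let $\mu\in\mathscr M^d$ be full with mean zero. Suppose that $\nu$ is carried by $D_0(\mu)$ and satisfies (2.2) for all $\alpha\in(0,1)$. Then $d=3$, and $\nu$ is the image of $\sigma$ under a regular linear map.*

PROOF. First let $d=3$. By Proposition 2.1(iii), the set $L$ of Section 2 is a convex body. We transform $X$ and $Y$ by the same linear map, so that (3.1) holds.

We now test Proposition 2.1(ii) with the function $f$ of Theorem 3.1. This use of positivity comes from the Busemann–Petty problem [Lutwak (1988); Zvavitch (2005)]. The Poisson integrals $f_r$ of $f$ are continuous and nonnegative. As $r\uparrow1$, they converge to $f$ in $L^2$. The functions $Rf_r$ are the Poisson integrals of $\rho$, and converge to $\rho$ uniformly. Since $Y\in L$ and $E|Y|^{-1}<\infty$, we obtain
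$$1\le E\,\frac{\rho(Y/|Y|)}{|Y|}=\lim_{r\uparrow1}\int f_r\,dm\le\int\frac fh\,d\sigma\le1.$$
By Theorem 3.1, $L$ is the unit ball. Equality on the left gives $|Y|=1$ almost surely. Then $m$ has mass one and $m\le\sigma$, so $m=\sigma$.

Let $\varphi$ be a spherical harmonic of degree $l\ge1$. If $l$ is even, then $P_l(0)E\varphi(Y)=\int\varphi\,dm=0$. If $l$ is odd, Proposition 2.1(i) and the Funk–Hecke formula give
$$0=\int\varphi(p)P(Y_p>0)\,d\sigma(p)=\frac12E\varphi(Y)\int_0^1P_l(t)\,dt.$$
The last integral equals $P_{l-1}(0)/(l+1)\ne0$. Thus $E\varphi(Y)=0$ in both cases, and $\nu=\sigma$.

Now let $d\ge3$ be arbitrary. The hypotheses pass to the images of $X$ and $Y$ under every linear map onto $\mathbb R^3$. By the first part, each $Y_p$ is uniform on a nondegenerate interval centered at zero. Choose coordinates in which $Y$ has covariance matrix $I/3$. Then $Y_p$ is uniform on $[-|p|,|p|]$, and so $|Y|\le1$ almost surely. Hence $d/3=E|Y|^2\le1$. □

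Measures with uniform projections, which appear in the last step, are the relative width measures of the plank problem; see Gardner (1988).

Recall that the zonoid depth of $x$ is $\sup\{\alpha:x\in D_\alpha(\mu)\}$, with $\sup\emptyset=0$. The Tukey depth of $x$ is the infimum of the masses of the closed halfspaces that contain $x$.

THEOREM 4.2. *Let $d\ge3$, and let $\mu\in\mathscr M^d$ be full. The following are equivalent:*

(i) *$\mu$ has a trimming transform $\nu$.*

(ii) *The zonoid depth of $\mu$ is twice the Tukey depth of some distribution $\nu$.*

(iii) *$d=3$, and $\mu$ is an affine image of the uniform distribution on $S^2$.*

*In (i) and (ii), necessarily $\nu=\mu$.*

PROOF. The projections of $\sigma$ on $S^2$ are uniform on $[-1,1]$. Hence $D_\alpha(\sigma)$ and $T_\alpha(\sigma)$ both equal the ball of radius $1-\alpha$, and the two depths are $(1-|x|)_+$ and $(1-|x|)_+/2$. So (iii) implies (i) and (ii).

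Under (i), $\nu$ is carried by $T_0(\nu)=D_0(\mu)$, and Lemma 2.2 gives (2.2). Under (ii), (2.2) holds because the halfspace in question contains a point of $D_\alpha(\mu)$. Moreover, the Tukey depth is positive on the relative interior of the convex hull of the support of $\nu$. So $\nu$ is again carried by $D_0(\mu)$.

In either case Theorem 4.1 gives $d=3$ and, in suitable coordinates, $\nu=\sigma$. It follows that $D_\alpha(\mu)=D_\alpha(\sigma)$ for all $\alpha$. The zonoid regions determine the distribution [Koshevoy and Mosler (1997), Theorem 5.6], so $\mu=\sigma$. □

## 5. Bivariate distributions.

The density $(2\pi)^{-1}(1-|x|^2)^{-1/2}$ on the unit disc has uniform projections, and is therefore its own trimming transform. The usual bivariate distributions, however, have no transform.

THEOREM 5.1. *Let $\mu\in\mathscr M^2$ be full and have a trimming transform. Then:*

(i) *The support of $\mu$ is compact.*

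(ii) *No exposed point of $D_0(\mu)$ is an atom. In particular, the support is infinite.*

(iii) *$\mu$ has no bounded Lebesgue density.*

PROOF. Part (i) is Proposition 2.1(iii). For (ii), let $v$ be an exposed point of mass $\alpha>0$, exposed in the direction $p$. Then $h_\alpha(p)=\langle p,v\rangle$. As $Y\in D_0(\mu)$, (2.2) gives $P(Y=v)\ge\alpha/2$. So a line through the origin has positive $\nu$-mass, contrary to Proposition 2.1(i).

For (iii), assume that $\mu$ has a bounded density.

*Step 1.* We show that, for all unit $p$ and $0<\alpha<1$,
$$P(Y_p\le h_\alpha(p))\ge1-\alpha/2.\tag{5.1}$$
Let $A$ consist of the Lebesgue density points of the set on which the density is positive. Then $\mu(A)=1$. Fix $p$. By Fubini's theorem, for almost every $\alpha$ the boundary of the halfplane
$$G_p=\{z:\langle p,z\rangle\ge Q_p(1-\alpha)\}$$
contains more than one point of $A$. Take such an $\alpha$. The $\mu$-centroid $x$ of $G_p$ is a boundary point of $D_\alpha(\mu)$ with outer normal $p$.

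Suppose that $q\ne p$ is another outer unit normal at $x$. Then $q\ne-p$, as $h_\alpha>0$. The set $G_p$ maximizes $\int_G\langle q,z\rangle\,d\mu(z)$ among sets $G$ of mass $\alpha$, and so $\mu(G_p\triangle G_q)=0$. This double wedge contains an open half disc at every point of $\partial G_p$ but one. None of those points lies in $A$, a contradiction. Thus $p$ is the only outer unit normal at $x$.

Choose $x_n\to x$ outside $D_\alpha(\mu)=T_\alpha(\nu)$. There are unit vectors $p_n$ and numbers $t_n$ with
$$P(Y_{p_n}\le t_n)\ge1-\alpha/2,\qquad h_\alpha(p_n)\le t_n<\langle p_n,x_n\rangle.$$
Every limit point of $(p_n)$ is an outer normal at $x$. Hence $p_n\to p$ and $t_n\to h_\alpha(p)$, and (5.1) follows in the limit. The remaining $\alpha$ are obtained by approximation from below.

*Step 2.* Put $F_p(t)=P(0<Y_p\le t)$, $b_\beta=h_\beta(-p)$ and $t_0=\min_{|p|=1}h_{1/2}(p)>0$. For $0<t<t_0$, choose $\beta\in(0,\frac12]$ with $t=h_{1-\beta}(p)$. By (2.1), $\beta=t/(b_\beta+t)$. By (5.1) and Proposition 2.1(i), $F_p(t)\ge\beta/2$. Therefore
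$$\frac1{t^2}\Big(F_p(t)-\frac t{2b_0}\Big)\ge\frac{(b_0-b_\beta)/t-1}{2b_0(b_\beta+t)}\ge-\frac1{2t_0^2}.\tag{5.2}$$

For all but countably many $p$, the supporting line of $D_0(\mu)$ with normal $-p$ meets it in a single point. The cap of depth $s$ at that point then has area $o(s)$, and so has $\mu$-mass $o(s)$. Hence $(b_0-Q_{-p}(1-u))/u\to\infty$ as $u\downarrow0$. Averaging gives $(b_0-b_\beta)/\beta\to\infty$. Since $t/\beta\to b_0$, the left side of (5.2) tends to infinity as $t\downarrow0$.

*Step 3.* Let $\omega(s)=\arcsin(\min\{s,1\})-s$ and $\Delta(t)=E\,\omega(t/|Y|)$. We have
$$\int F_p(t)\,d\sigma(p)=\frac1\pi E\arcsin\big(\min\{t/|Y|,1\}\big),\qquad\frac1\pi E|Y|^{-1}\le\int\frac{d\sigma(p)}{2h_0(-p)},$$
where the inequality is from Proposition 2.1(ii). By Step 2 and Fatou's lemma, $\Delta(t)/t^2\to\infty$ as $t\downarrow0$. Since $|\omega(s)|\le s$, we also have $|\Delta(t)|\le tE|Y|^{-1}$. Thus $\int_\varepsilon^\infty\Delta(t)t^{-3}\,dt\to\infty$ as $\varepsilon\downarrow0$.

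On the other hand,
$$\int_0^1\frac{\omega(s)}{s^3}\,ds=1-\frac\pi4=-\int_1^\infty\frac{\omega(s)}{s^3}\,ds,$$
and $\omega$ changes sign once, from positive to negative. So $\int_r^\infty\omega(s)s^{-3}\,ds\le0$ for every $r>0$. Consequently
$$\int_\varepsilon^\infty\frac{\Delta(t)}{t^3}\,dt=E\Big[|Y|^{-2}\int_{\varepsilon/|Y|}^\infty\frac{\omega(s)}{s^3}\,ds\Big]\le0,$$
a contradiction. □

## 6. Approximate transforms.

We turn to Definition 1.2. The restriction $a<1$ is necessary. For a normal distribution with regular covariance matrix and $d\ge2$, even the left inclusion in (1.1) cannot hold for all $\alpha<1$, by Proposition 2.1(iii).

THEOREM 6.1. *Let $0<a<1$ and $\varepsilon>0$. There are finite constants $K(a,\varepsilon)$ and $K(a)$ such that, for all $d\ge2$:*

(i) $(1-a)(ad)^{a/2}\le C_d(a)\le K(a,\varepsilon)\,d^{a/2+\varepsilon}$.

(ii) $\frac12\log(ad)\le C_d^{\rm sym}(a)\le K(a)\log d$.

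*The upper bound in (ii) is achieved with $\nu$ symmetric about $E(\mu)$. Both lower bounds are forced by empirical distributions.*

PROOF OF THE LOWER BOUNDS. (i) Let $n=d+1$, and identify $\mathbb R^d$ with the vectors in $\mathbb R^n$ whose coordinates sum to zero. Let $\mu$ be uniform on the points $ne_j-(1,\dots,1)$, and let $\nu$ satisfy (1.1). The case $\alpha=0$ shows that the coordinates $Y^{(j)}$ of $Y$ are at least $-C$.

Let $p=e_{i_1}+\dots+e_{i_k}$ with $1\le k\le an$, where indices may repeat. Then $X_p$ has mean zero and takes its minimum value $-k$ with probability at least $1-a$. Hence $h_a(p)=ck$, where $c=(1-a)/a$.

Take independent uniform indices $I_1,I_2,\dots$, independent of $Y$, and put $S_k=Y^{(I_1)}+\dots+Y^{(I_k)}$. Conditioning on the indices and using (2.2), we get
$$P(S_k\ge ck)\ge a/2,\qquad1\le k\le an.\tag{6.1}$$

Now condition on $Y$ instead. Then $ck-S_k$ is a random walk whose steps are bounded, have mean $c$ and do not exceed $C+c$. Let $\tau$ be the first time at which it is positive. Wald's identity gives $cE(\tau\mid Y)\le C+c$. The ladder epoch formula of Sparre Andersen and Spitzer [Feller (1971), Section XII.7] states that
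$$\log E(\tau\mid Y)=\sum_{k\ge1}\frac1kP(ck-S_k\le0\mid Y).$$
Taking expectations and inserting (6.1) yields $\frac a2\log(an)\le\log(1+C/c)$. Since $C\ge1$, we have $1+C/c\le C/(1-a)$, and the bound follows.

(ii) We may assume $ad>1$. Let $\mu$ be uniform on the $2d$ points $\pm de_j$ of $\mathbb R^d$. Then $h_\alpha(\pm e_j)=1/(2\alpha)$ for $1/(2d)\le\alpha\le a/2$. By (2.2),
$$P(|Y^{(j)}|\ge t)\ge\frac1{2t},\qquad\frac1a\le t\le d.$$
So $E|Y^{(j)}|\ge\frac12\log(ad)$ for every $j$. The case $\alpha=0$ of (1.1) gives $\sum_j|Y^{(j)}|\le Cd$, which proves the bound. □

## 7. The construction.

We now prove the upper bounds. The distribution $\nu$ will be a mixture of three parts. A truncated stable series supplies the mass needed at the inner levels, and two further parts supply the tails. The series is that of LePage, Woodroofe and Zinn (1981), which Pisier (1983) used for embeddings of normed spaces. The change of density is due to Lewis (1978). Sampling from the new density follows Talagrand (1990); see also Cohen and Peng (2015).

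Passing to the affine hull, we assume that $\mu$ is full with mean zero, and we allow $d\ge1$. Minimize $E|AX|$ over $\det A=1$ and rescale. The first variation shows that, in the new coordinates,
$$E|X|=1,\qquad E\big[X_p^2/|X|\big]=|p|^2/d.$$
Let $\Theta$ have the distribution of $x/|x|$ under $|x|\,d\mu(x)$. Then $E\Theta_p^2=|p|^2/d$ and $E|\Theta_p|=\|p\|$. Since $|\Theta_p|\le|p|$, it follows that $|p|\le d\|p\|$.

Put $w(x)=(1+|x|)/2$. Let $X^*$ have distribution $w\,d\mu$, and let $Z=X^*/w(X^*)$. Then
$$EZ=0,\qquad E|Z_p|=\|p\|,\qquad|Z_p|\le2|p|\le2d\|p\|,\qquad EZ_p^2\le\frac{2|p|^2}d\le2d\|p\|^2.\tag{7.1}$$
Let $Z_1,Z_2,\dots$ be independent copies of $Z$, and write $Z_{j,p}=\langle p,Z_j\rangle$.

Call a random vector $Y$ *$C$-dominated* if $P(Y_p>Ch_\alpha(p))\le\alpha/2$ for all $p$ and all $\alpha\in(0,a]$. This property is preserved under mixtures. Put $\kappa=2+2/(1-a)$.

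LEMMA 7.1. *Let $c_1,\dots,c_n\ge0$ be random weights, independent of $(Z_j)$, with $\sum c_j\le1$. Then $\sum c_jZ_j$ is $\kappa$-dominated.*

PROOF. Let $h=h_\alpha(p)$. By convexity, the bound $w\ge\frac12$ and Lemma 2.1(ii),
$$E\Big(\sum c_jZ_{j,p}-2h\Big)_+\le E(Z_p-2h)_+=E\big(X_p-2hw(X)\big)_+\le\frac{\alpha h}{1-a}.$$
Markov's inequality completes the proof. □

LEMMA 7.2. *Fix $s\in[1,2)$. For $n\ge1$ and $0<\eta<1$, let $\Gamma_i$ be the points of a unit rate Poisson process on $(\eta,n/\eta]$. Independently, let $\xi_i$ be independent copies of a variable $\xi$ with*
$$E\xi=0,\qquad E|\xi|^s=1,\qquad|\xi|^s\le n.$$
*If $s=1$, let $\xi$ be symmetric. Then, as $\eta\downarrow0$, uniformly in $n$ and $\xi$,*
$$P\Big(\sum\Gamma_i^{-1/s}\xi_i\ge\eta\Big)\ge\begin{cases}1-1/s-o(1),&s>1,\\1/2-o(1),&s=1.\end{cases}$$

PROOF. Put $\chi(x)=e^{ix}-1-ix$ if $s>1$, and $\chi(x)=\cos x-1$ if $s=1$. The sum has characteristic exponent
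$$E\int_\eta^{n/\eta}\chi(t\xi v^{-1/s})\,dv.$$
For fixed $t$, extending the integral to $(0,\infty)$ changes it by a term that is uniformly $o(1)$. On $(0,\eta)$ this follows from $|\chi(x)|\le2|x|$ and $E|\xi|\le1$ if $s>1$, and from $|\chi|\le2$ if $s=1$. On $(n/\eta,\infty)$, the bounds $|\chi(x)|\le x^2/2$ and $E\xi^2\le n^{2/s-1}$ give an error $O(\eta^{2/s-1})$.

With $\lambda=E\xi_+^s\in[0,1]$, the extended integral equals
$$\lambda\int_0^\infty\chi(tv^{-1/s})\,dv+(1-\lambda)\int_0^\infty\chi(-tv^{-1/s})\,dv.$$
This is the exponent of a nondegenerate centered $s$-stable law if $s>1$, and of a symmetric Cauchy law if $s=1$. Thus every sequence of our sums with $\eta\to0$ has a subsequence that converges in distribution to such a law.

These laws are continuous, and the Cauchy law gives mass $\frac12$ to $(0,\infty)$. A centered $s$-stable law with $1<s<2$ and skewness $\beta\in[-1,1]$ gives it the mass
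$$\frac12+\frac1{\pi s}\arctan\Big(\beta\tan\frac{\pi s}2\Big)\ge1-\frac1s$$
[Zolotarev (1986)]. The assertion follows. □

From now on fix $a/2<q<\theta<1/2$. Constants in $O(\cdot)$ depend only on $a$, $q$ and $\theta$.

LEMMA 7.3. *There is an $O(d^\theta\log(2d))$-dominated random vector $Y^0$ with*
$$P(Y^0_p\ge\|p\|)\ge q\quad\text{for all }p.$$
*If $\mu$ is symmetric, $Y^0$ can be chosen symmetric and $O(\log(2d))$-dominated.*

PROOF. Let $0<\eta<\frac12$ and $n=\lceil d/\eta\rceil\ge2d$. Put $\bar Z=n^{-1}\sum_{j\le n}Z_j$ and $\|z\|_*=\sup_p|\langle p,z\rangle|/\|p\|$.

*Step 1.* We show that
$$E\|\bar Z\|_*\le\log d+2e.\tag{7.2}$$
For fixed $z$ we have $\langle p,z\rangle=E[\Theta_p\,d\langle\Theta,z\rangle]$. The inequalities $x\le\log d+e^x/d$ and $|\Theta_p|\le d\|p\|$ therefore give
$$\|z\|_*\le\log d+E\exp\big(d|\langle\Theta,z\rangle|\big).$$
For a unit vector $u$, the variables $(d/n)\langle u,Z_j\rangle$ are centered and bounded by one, and their variances sum to at most one, by (7.1). From $e^x\le1+x+x^2$ on $[-1,1]$ we obtain $E\exp(d|\langle u,\bar Z\rangle|)\le2e$. This proves (7.2).

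*Step 2.* Let $s=1/(1-\theta)$. Take $\Gamma_i$ as in Lemma 7.2 and indices $J_i$ uniform on $\{1,\dots,n\}$, with the process, the indices and the $Z_j$ all independent. Define
$$S=\sum_i\Gamma_i^{-1/s}(Z_{J_i}-\bar Z),\qquad G=\sum_i\Gamma_i^{-1/s}.$$
Put $G_0=EG/\eta\le(n/\eta)^\theta/(\theta\eta)$ and $b=(\log d+2e)/\eta$. The event $\Omega=\{G\le G_0,\ \|\bar Z\|_*\le b\}$ has probability at least $1-2\eta$. We set
$$Y^0=\frac2\eta\,S\,1_\Omega.$$

Fix $p$. By (7.1) and Chebyshev's inequality, with probability at least $1-64\eta$,
$$r:=\Big(\frac1n\sum_j|Z_{j,p}-\bar Z_p|^s\Big)^{1/s}\ge\frac1n\sum_j|Z_{j,p}|-|\bar Z_p|\ge\frac34\|p\|-\frac14\|p\|=\frac12\|p\|.$$
Given such $Z_1,\dots,Z_n$, the variables $\xi_i=(Z_{J_i,p}-\bar Z_p)/r$ satisfy the hypotheses of Lemma 7.2. Hence
$$P(Y_p^0\ge\|p\|)\ge\theta-o(1)-66\eta.$$
We fix $\eta$, depending only on $q$ and $\theta$, so that this is at least $q$.

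Next put $c_j=1\{G\le G_0\}\sum_{i:J_i=j}\Gamma_i^{-1/s}$. These weights are independent of $(Z_j)$ and sum to at most $G_0$. On $\Omega$,
$$S_p\le\sum_jc_jZ_{j,p}+G_0b\|p\|.$$
By Lemmas 7.1 and 2.1(i), $S1_\Omega$ is $G_0(\kappa+2b/(1-a))$-dominated. This proves the general assertion.

*Step 3.* If $\mu$ is symmetric, so is $Z$. In this case take instead
$$S=\sum\Gamma_i^{-1}Z_i,\qquad G=\sum\Gamma_i^{-1},\qquad Y^0=\eta^{-1}S\,1\{G\le EG/\eta\}.$$
By (7.1), Lemma 7.2 applies with $s=1$ to $\xi=Z_p/\|p\|$. So $P(Y^0_p\ge\|p\|)\ge\frac12-o(1)-\eta$, which is at least $q$ for a fixed small $\eta$. The vector $Y^0$ is symmetric, and $EG=\log(n/\eta^2)$. Lemma 7.1, applied conditionally on the Poisson process, gives the domination. □

For the tails, let $U$ be uniform on $(0,1)$ and independent of $X^*$, and put
$$V=\frac{X^*}{\max\{1,Uw(X^*)\}},\qquad W=\sum_{j=1}^{2d}\frac{Z_j}j,\qquad\Lambda=\sum_{j=1}^{2d}\frac1j.$$
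Let $\ell=1$ if $\mu$ is symmetric, and $\ell=2\Lambda$ otherwise.

LEMMA 7.4. *The vector $V$ is $\kappa$-dominated, and $W$ is $\kappa\Lambda$-dominated. For $t\ge\ell\|p\|$,*
$$P(V_p>t/2)+P(W_p>t/2)\ge\frac18\min\Big\{1,\frac{E(X_p-t)_+}t\Big\}.\tag{7.3}$$

PROOF. For $t>0$, the event $V_p>t$ requires $X_p^*>t$ and $U<X_p^*/(tw(X^*))$. Hence $P(V_p>t)\le E[X_p;X_p>t]/t$. With $t=\kappa h_\alpha(p)$, Lemma 2.1(ii) gives the domination of $V$. That of $W$ follows from Lemma 7.1.

Let $t\ge\ell\|p\|$ and $\Sigma=\sum_{j\le2d}P(Z_p>jt)$. The substitution $u=vw(X)$ gives
$$\frac{E(X_p-t)_+}t=E\int_1^\infty1\{X_p>ut\}\,du=\int_0^\infty P\big(vw(X^*)\ge1,\ Z_p>vt\big)\,dv.$$
The integral over $(0,1)$ is at most $P(V_p>t)$. The integral over $(1,\infty)$ is at most $\Sigma$, because $Z_p\le2dt$. It therefore suffices to show that $P(W_p>t/2)\ge\frac18\min\{1,\Sigma\}$.

The event $A=\{\max_{j\le2d}Z_{j,p}/j>t\}$ has probability at least $1-e^{-\Sigma}\ge\frac12\min\{1,\Sigma\}$. In the symmetric case, Lévy's inequality gives
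$$P(W_p>t)=\tfrac12P(|W_p|>t)\ge\tfrac14P(A).$$

In the general case, let $B=\{\sum_{j\le2d}(Z_{j,p})_-/j\le\Lambda\|p\|\}$. By Markov's inequality, $P(B)\ge\frac12$. Both $A$ and $B$ are increasing events in the independent variables $Z_{j,p}$. Such events are positively correlated [Esary, Proschan and Walkup (1967)], so $P(A\cap B)\ge\frac12P(A)$. On $A\cap B$ we have $W_p>t-\Lambda\|p\|\ge t/2$. □

PROOF OF THE UPPER BOUNDS IN THEOREM 6.1. Choose $\delta>0$ with $(1-2\delta)q>a/2$, and put $M=1+8/\delta$. Let $\nu$ be the mixture of the distributions of
$$M\ell\,Y^0,\qquad2MV,\qquad2MW,$$
with weights $1-2\delta$, $\delta$ and $\delta$. It is symmetric if $\mu$ is.

By Lemmas 7.3 and 7.4, $Y$ is $C$-dominated, where $C=O(d^\theta\log^2(2d))$ in general and $C=O(\log(2d))$ in the symmetric case. Lemma 2.2(ii) gives the right inclusion in (1.1) for $0<\alpha\le a$.

For the left inclusion, let $h=h_\alpha(p)$. If $h\le M\ell\|p\|$, then
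$$P(Y_p\ge h)\ge(1-2\delta)q>\alpha/2.$$
Otherwise $t=h/M>\ell\|p\|$. Lemma 2.1 then gives $\alpha<1/(2M)$ and $E(X_p-t)_+/t\ge\alpha(M-1)$. By (7.3),
$$P(Y_p\ge h)\ge\frac\delta8\,\alpha(M-1)=\alpha>\alpha/2.$$
So Lemma 2.2(i) yields $D_\alpha(\mu)\subset T_\alpha(\nu)$.

It remains to treat $\alpha=0$. The closed set $T_0(\nu)$ contains every $D_\alpha(\mu)$ with $0<\alpha\le a$, and hence contains $D_0(\mu)$. Letting $\alpha\downarrow0$ in the domination inequality gives $P(Y_p>Ch_0(p))=0$ for every $p$. Thus $T_0(\nu)\subset CD_0(\mu)$.

Choosing $\theta<a/2+\varepsilon$ completes the proof. □
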